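\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CS}{C_{\mathrm{S}}}
\newcommand{\RF}{\mathsf{F}}
\newcommand{\RG}{\mathsf{G}}
\newcommand{\RK}{\mathsf{K}}
\newcommand{\RU}{\mathsf{U}}
\newcommand{\RW}{\mathsf{W}}
\newcommand{\RX}{\mathsf{X}}
\newcommand{\RY}{\mathsf{Y}}
\newcommand{\RZ}{\mathsf{Z}}
\newcommand{\Rp}{\mathsf{p}}
\newcommand{\Rq}{\mathsf{q}}

\title{Multiterminal Secrecy Capacity at Zero Discussion Rate
via Iterated Expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit secret key agreement among two or more active users who observe a
finite-alphabet memoryless source. Chan, Mukherjee, Vippathalla and Zhou showed
that, at asymptotically zero discussion rate, the secrecy capacity is the
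entropy of the active users' maximal common function given the sources known to
the wiretapper. We give a short, self-contained proof of their theorem in its
full generality, including interactive discussion, private randomization,
silent users, and trusted and untrusted helpers. The converse takes conditional
expectations of the indicator of the key with respect to each active user in
turn. Each step adds little logarithmic loss, and a number of steps independent
of the block length forgets almost everything except the common function. The
argument needs no single-letterization by auxiliary random variables, no
cardinality bound, no double Markov lemma and no separate reduction for
untrusted helpers.
\end{abstract}

\begin{IEEEkeywords}
Secrecy capacity; multiterminal source model; G\'acs--K\"orner common
information; iterated expectations; logarithmic loss.
\end{IEEEkeywords}

\section{Introduction}
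\label{sec:introduction}

Maurer~\cite{maurer} and Ahlswede and Csisz\'ar~\cite{ac} asked how long a
secret key two users can distill from correlated observations by talking in
public. If the users may not talk and the wiretapper observes nothing, the
answer goes back to G\'acs and K\"orner~\cite{gk}: the best rate is the entropy
of the maximal common function $\RG$ of the two sources. If the wiretapper has
side information, the entropy is conditioned on it. This is implicit in the
work of Csisz\'ar and Narayan~\cite{cn00} and explicit in that of Chitambar,
Fortescue and Hsieh~\cite[Theorem~1]{cfh}.

For the multiterminal model of \cite{cn04}, it was conjectured in \cite{cmkz}
that discussion of asymptotically zero rate is no better than silence. Chan,
Mukherjee, Vippathalla and Zhou~\cite{cmvz} proved this, allowing also helpers,
silent users and side information. Their converse has two stages. The first
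excludes untrusted helpers. It single-letterizes the problem with an auxiliary
random variable, passes to the limit using a cardinality bound and continuity,
and evaluates the limit by a multivariate double Markov lemma. The second stage
restores the untrusted helpers. It repeats the given scheme over many blocks,
adds reconciliation and key extraction, and applies the first stage to the
resulting scheme.

The later proofs known to us follow the pattern of the first stage.
Chan~\cite[Proposition~3]{chan} recovers the case without untrusted helpers
from a general single-letter bound and the double Markov lemma. Csirmaz's short
proof~\cite{csirmaz} of the two-source G\'acs--K\"orner theorem uses the
single-letterization and compactness of the tension region, followed by the
double Markov argument. Other routes to related statements use chains of
conditionally independent pairs~\cite{romashchenko,mm} or
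hypercontractivity~\cite{razenshteyn,lcv}.

In this work, we replace both stages by two elementary facts about conditional
expectation. First, averaging a probabilistic guess of the key over what a user
does not know raises its logarithmic loss by at most that user's uncertainty
about the key. Second, averaging with respect to the active users in turn
converges to averaging with respect to $\RG$. The second fact is the
finite-dimensional case of the theorem on alternating
projections~\cite{halperin}, and it appears in Samet's study of iterated
expectations~\cite{samet}. The first is a variant of a chain-rule step for
relative entropy used by LaRacuente~\cite[Section~III]{laracuente}, from whom we
also take the plan of iterating such a step and comparing the result with the
limiting projection; see also Gao and Rouz\'e~\cite{gr}. Those works seek
multiplicative inequalities, which require delicate comparisons of relative
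entropies. Our contribution is to observe that key agreement needs only a crude
pointwise comparison, and that the same iteration removes the private
randomization. Both facts are proved below in full.

Section~\ref{sec:problem} recalls the model and Section~\ref{sec:results}
states the results. Section~\ref{sec:discussion} compares the argument with the
earlier ones. The proofs are in the appendices.

\section{Problem formulation}
\label{sec:problem}

We use the model and notation of \cite{cmvz}. Random variables are set in sans
serif and their alphabets in the normal font. Logarithms are natural.

Let $V$ be a finite set of users. It contains a set $A=\{1,\dots,a\}$ of
$a\geq 2$ \emph{active users}, a set $D\subseteq V\setminus A$ of
\emph{untrusted helpers}, and an arbitrary set $S\subseteq V$ of \emph{silent
users}. The users outside $A\cup D$ are \emph{trusted helpers}. The source
$\RZ_V=(\RZ_i\mid i\in V)$ has a finite alphabet. User $i$ holds
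\begin{align}
  \RX_i:=(\RZ_i^n,\RU_i),\qquad\text{where}\qquad
  P_{\RZ_V^n\RU_V}=P_{\RZ_V}^n\prod_{i\in V}P_{\RU_i}. \label{eq:src}
\end{align}
That is, the user has $n$ i.i.d.\ samples $\RZ_{i1},\dots,\RZ_{in}$ and an
independent private randomization $\RU_i$, which may be continuous.

The users outside $S$ then broadcast messages for any finite number of rounds.
Each message is a function of the sender's $\RX_i$ and the earlier messages. The
transcript is $\RF$, with finite range $F$. A key $\RK$ with values in a finite
set $K$ must satisfy, for some decoders $\phi_i$ and as $n\to\infty$,
\begin{align}
  \delta_n:=\Pr\{\exists i\in A,\ \RK\neq\phi_i(\RF,\RX_i)\}&\to 0
     &&\text{(recoverability)},\label{eq:recover}\\
  \log|K|-H(\RK|\RF,\RZ_D^n,\RU_D)&=o(n)
     &&\text{(weak secrecy)}.\label{eq:secrecy}
\end{align}
Secrecy is \emph{strong} if \eqref{eq:secrecy} holds with $o(1)$ in place of
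$o(n)$. Side information at the wiretapper is modeled as the source of a silent
untrusted helper.

The secrecy capacity $\CS(R)$ is the supremum of $\liminf_n\frac1n\log|K|$ over
all sequences of schemes that satisfy \eqref{eq:recover}, \eqref{eq:secrecy}
and $\limsup_n\frac1n\log|F|\leq R$.

\section{Main results}
\label{sec:results}

A \emph{common function} is a random variable that is almost surely a function
of $\RZ_i$ for each $i\in A$. Let $\RG$ be a \emph{maximal common function},
namely one that attains the G\'acs--K\"orner common information
\begin{align*}
  J_{\mathrm{GK}}(\RZ_A):=\max\{H(\RG)\mid H(\RG|\RZ_i)=0,\ \forall i\in A\}.
\end{align*}
Every common function $\RG'$ is a function of $\RG$. Indeed, $(\RG,\RG')$ is
also a common function, so maximality gives $H(\RG'|\RG)=0$. The result to be
proved is the following.

\begin{Theorem}[{\cite[Theorem~1]{cmvz}}]
\label{thm:CS0}
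For every finite-alphabet source and all $A$, $D$ and $S$ as in
Section~\ref{sec:problem},
\begin{align*}
  \CS(0)=H(\RG|\RZ_D).
\end{align*}
This rate is attained with zero error and strong secrecy, without discussion or
private randomization.
\end{Theorem}

The proof is in Appendix~\ref{sec:proof:CS0}. Achievability is the usual
hashing of $\RG^n$. The converse follows from Fano's inequality and the next
statement, which says that whatever every active user nearly knows is nearly
determined by $\RG^n$.

\begin{Theorem}
\label{thm:ineq}
Let $\RZ_A$ have a finite alphabet, with $|A|\geq2$. For every $\epsilon>0$
there is a positive integer $m$, depending only on $\epsilon$ and $P_{\RZ_A}$,
such that
\begin{align}
  H(\RK|\RG^n)\leq n\epsilon+m\sum_{i\in A}H(\RK|\RX_i) \label{eq:ineq}
\end{align}
for all $n$, all $\RX_A$ as in \eqref{eq:src}, and every finite-valued $\RK$
jointly distributed with $\RX_A$.
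\end{Theorem}

The proof, in Appendix~\ref{sec:proof:ineq}, follows a chain of beliefs. Take
user~1's posterior distribution of $\RK$, then user~2's expectation of that
posterior, then the next user's expectation of that, and so on, going $m$ times
around $A$. Regard the outcome as a guess of $\RK$. Its logarithmic loss is at
most $m\sum_i H(\RK|\RX_i)$, because a visit to user $i$ costs at most
$H(\RK|\RX_i)$. Its loss is at least $H(\RK|\RG^n)-n\epsilon$, because the guess
is pointwise at most $e^{n\epsilon}$ times the posterior given $\RG^n$.

\begin{Example}
Let $A=\{1,2\}$, and let $\RZ_1$ and $\RZ_2$ be uniform bits that differ with
probability $p\in(0,\frac12]$, so that $\RG$ is constant. After $m$ rounds, the
guess is $\Pr\{\RK=k|\RZ_1^n\}$ averaged over a cascade of $2m-1$ binary
symmetric channels in each coordinate. Each transition probability of the
cascade is at most $1+(1-2p)^{2m-1}$ times the uniform probability $\frac12$.
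The argument therefore gives
\begin{align*}
  H(\RK)\leq n\log\bigl(1+(1-2p)^{2m-1}\bigr)
     +m\bigl[H(\RK|\RX_1)+H(\RK|\RX_2)\bigr].
\end{align*}
For $p=\frac12$ and $m=1$, this is the familiar inequality
$H(\RK)\leq H(\RK|\RX_1)+H(\RK|\RX_2)$ for independent observations.
\end{Example}

\section{Discussion}
\label{sec:discussion}

Inequality \eqref{eq:ineq} mentions neither the discussion, nor the helpers,
nor the wiretapper, and it allows $\RK$ to depend on anything. This is why the
general model needs no case distinctions. In particular, the conclusion
$H(\RK|\RG^n)=o(n)$, which \cite{cmvz} reaches by building a second coding
scheme, is obtained here directly at the given block length. The passage from
one sample to $n$ samples consists of multiplying $n$ inequalities between
numbers. No optimization over auxiliary random variables arises, so none has to
be bounded in cardinality, shown to be continuous, or evaluated.

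The price of this economy is the term $n\epsilon$. For two sources with
constant $\RG$ and no private randomization, Makarychev and
Makarychev~\cite{mm}, building on Romashchenko~\cite{romashchenko}, prove
\eqref{eq:ineq} with $\epsilon=0$ by a considerably longer argument. The
inequalities of \cite{laracuente,gr} likewise have no additive term. We do not
recover those sharper forms, and Theorem~\ref{thm:CS0} does not need them,
because $n$ tends to infinity before $\epsilon$ tends to zero. The weaker form
still yields the bound \eqref{eq:CSR} below for all discussion rates, and hence
the continuity of $\CS(R)$ at $R=0$.

\appendices

\section{Proof of Theorem~\ref{thm:CS0}}
\label{sec:proof:CS0}

Write $h:=H(\RG|\RZ_D)$.

\subsection{Proof of achievability}

This part is standard privacy amplification~\cite{bbcm,cn04,hayashi}, and we
include it for completeness. If $h=0$, a constant key will do. Otherwise, let
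$|K|=\lceil e^{nh-2n^{2/3}}\rceil$ and $\RK=\theta(\RG^n)$ for a map
$\theta:G^n\to K$, with $\RF$ and $\RU_V$ constant. The rate is $h$, and every
active user computes $\RK$ without error. It remains to choose $\theta$ so that
\begin{align*}
  \Delta(\theta):=\log|K|-H(\RK|\RZ_D^n)
  =\E\log\biggl(|K|\sum_{g^n:\,\theta(g^n)=\theta(\RG^n)}
     P_{\RG|\RZ_D}^n(g^n|\RZ_D^n)\biggr)
\end{align*}
tends to zero.

Put $\RY:=-\log P^n_{\RG|\RZ_D}(\RG^n|\RZ_D^n)$, and average uniformly over all
maps $\theta$. The term $g^n=\RG^n$ contributes $e^{-\RY}$ to the sum, and each
other term is present with probability $1/|K|$. By the concavity of the
logarithm, some $\theta$ therefore has
$\Delta(\theta)\leq\E\log(1+|K|e^{-\RY})$.

Now $\RY$ is a sum of $n$ i.i.d.\ variables with mean $h$ and values in a fixed
interval $[0,b]$. Hoeffding's inequality~\cite{hoeffding} for such a sum states
that $\Pr\{\RY\leq nh-s\}\leq e^{-2s^2/(nb^2)}$ for $s>0$. With $s=n^{2/3}$ and
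$n$ large, we get
\begin{align*}
  \Delta(\theta)\leq 2e^{-n^{2/3}}+e^{-2n^{1/3}/b^2}\log(1+|K|)\to0,
\end{align*}
since $\log(1+|K|)=O(n)$. This is strong secrecy.

\subsection{Proof of converse}

Consider any sequence of schemes satisfying \eqref{eq:recover} and
\eqref{eq:secrecy} with discussion rate at most $R<\infty$. By Fano's
inequality, for each $i\in A$,
\begin{align}
  H(\RK|\RX_i)\leq H(\RF)+H(\RK|\RF,\RX_i)
  \leq nR+\delta_n\log|K|+o(n). \label{eq:fano}
\end{align}
Fix $\epsilon>0$ and take $m$ from Theorem~\ref{thm:ineq}. Then
\begin{align*}
  \log|K|&\overset{\text{(a)}}{\leq}H(\RK|\RZ_D^n)+o(n)\\
  &\leq H(\RG^n|\RZ_D^n)+H(\RK|\RG^n)+o(n)\\
  &\overset{\text{(b)}}{\leq}nh+n\epsilon+ma\bigl(nR+\delta_n\log|K|\bigr)+o(n),
\end{align*}
where (a) is by \eqref{eq:secrecy}, and (b) is by \eqref{eq:ineq} and
\eqref{eq:fano}. Since $m$ does not depend on $n$, we have $ma\delta_n\to0$.
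Moving $ma\delta_n\log|K|$ to the left and dividing by $n$ gives
\begin{align}
  \CS(R)\leq H(\RG|\RZ_D)+\epsilon+maR. \label{eq:CSR}
\end{align}
Set $R=0$ and let $\epsilon\to0$. \qed

\section{Proof of Theorem~\ref{thm:ineq}}
\label{sec:proof:ineq}

All relations between random variables below hold almost surely. A \emph{guess}
of $\RK$ is a family $\Rq=(\Rq_k\mid k\in K)$ of $[0,1]$-valued random
variables, which may depend on $\RK$ itself. Its \emph{loss} is
\begin{align*}
  L(\Rq):=\E[-\log\Rq_{\RK}]\in[0,\infty].
\end{align*}
For any $\RX$, the posterior $(\Pr\{\RK=k|\RX\}\mid k\in K)$ has loss
$H(\RK|\RX)$. The first lemma bounds the cost of averaging a guess once.

\begin{Lemma}
\label{lem:loss}
For any guess $\Rq$ and any random variable $\RX$, the guess
$\bar{\Rq}_k:=\E[\Rq_k|\RX]$ satisfies
\begin{align*}
  L(\bar{\Rq})\leq L(\Rq)+H(\RK|\RX).
\end{align*}
\end{Lemma}

\begin{proof}
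Assume $L(\Rq)<\infty$ and put $\Rp_k:=\Pr\{\RK=k|\RX\}$. Then $\Rp_{\RK}$ and
$\Rq_{\RK}$ are positive. So is $\bar{\Rq}_{\RK}$, because $\Rq_k$ vanishes
wherever $\bar{\Rq}_k$ does. With the convention $0/0=0$,
\begin{align*}
  \E\biggl[\frac{\Rp_{\RK}\Rq_{\RK}}{\bar{\Rq}_{\RK}}\biggr]
  \leq\sum_{k\in K}\E\biggl[\frac{\Rp_k\Rq_k}{\bar{\Rq}_k}\biggr]
  \leq\sum_{k\in K}\E[\Rp_k]=1,
\end{align*}
where the second inequality follows by conditioning on $\RX$. Jensen's
inequality now gives $\E\log(\Rp_{\RK}\Rq_{\RK}/\bar{\Rq}_{\RK})\leq0$, which
is the claim.
\end{proof}

For a bounded real random variable $\RW$, define one \emph{round} of averaging
by
\begin{align*}
  T\RW:=\E\bigl[\cdots\E[\,\E[\RW|\RX_1]\,|\RX_2]\cdots\big|\RX_a\bigr].
\end{align*}
The map $T$ is linear and preserves non-negativity. Since $\RG^n$ is a function
of every $\RX_i$ with $i\in A$, the map fixes all functions of $\RG^n$ and
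satisfies
\begin{align}
  \E[T\RW|\RG^n]=\E[\RW|\RG^n]. \label{eq:tower}
\end{align}
The second lemma bounds what survives many rounds.

\begin{Lemma}
\label{lem:mix}
For every $\epsilon>0$ there is a positive integer $m$, depending only on
$\epsilon$ and $P_{\RZ_A}$, such that every bounded $\RW\geq0$ satisfies
\begin{align*}
  T^m\RW\leq e^{n\epsilon}\,\E[\RW|\RG^n].
\end{align*}
\end{Lemma}

\begin{proof}
\emph{One sample.} The real functions $f$ on the support of $\RZ_A$ form a
finite-dimensional Euclidean space with $\|f\|^2:=\E[f(\RZ_A)^2]$. Let $T_1$
apply the orthogonal projections $\E[\,\cdot\,|\RZ_1],\dots,\E[\,\cdot\,|\RZ_a]$
in this order. An orthogonal projection either fixes a vector or strictly
shortens it. Hence $\|T_1f\|<\|f\|$ unless $f$ is a common function, and so a
function of $\RG$. The subspace $\{f\mid\E[f|\RG]=0\}$ is invariant under $T_1$
and contains no non-zero function of $\RG$. As the dimension is finite, $T_1$
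has norm less than $1$ on this subspace. Since $T_1$ fixes $\E[f|\RG]$, it
follows that $T_1^\ell f\to\E[f|\RG]$ as $\ell\to\infty$, for every $f$.

Apply this to the indicator $1_z$ of each point $z$ of the support. Wherever
the limit $\E[1_z|\RG]$ vanishes, so does $T_1^\ell1_z$, because it is
non-negative and has the same conditional expectation given $\RG$. There are
finitely many points, so a single $\ell$ gives
\begin{align}
  T_1^\ell1_z\leq e^{\epsilon}\,\E[1_z|\RG]\qquad\text{for all }z.
  \label{eq:one}
\end{align}

\emph{Functions of $n$ samples.} For a function of $\RZ_A^n$, conditioning on
$\RX_i$ is the same as conditioning on $\RZ_i^n$, by \eqref{eq:src}. As the
samples are independent, conditioning a product $\prod_{t=1}^nf_t(\RZ_{At})$ on
$\RZ_i^n$ or on $\RG^n$ acts on each factor separately. For
$\RW=\prod_t1_{z_t}(\RZ_{At})$, multiplying $n$ instances of \eqref{eq:one}
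therefore gives
\begin{align}
  T^\ell\RW\leq e^{n\epsilon}\,\E[\RW|\RG^n]. \label{eq:many}
\end{align}
Every non-negative function of $\RZ_A^n$ is a non-negative combination of these
products, so it also satisfies \eqref{eq:many}.

\emph{General $\RW$.} The variable $\E[\RW|\RX_1]$ is a function of
$(\RZ_1^n,\RU_1)$, and $\RU_2$ is independent of $(\RZ_A^n,\RU_1)$. Conditioning
next on $\RX_2$ thus gives a function of $\RZ_2^n$ alone. Consequently $T\RW$ is
a non-negative function of $\RZ_A^n$. Applying \eqref{eq:many} to $T\RW$ and
using \eqref{eq:tower} proves the lemma with $m=\ell+1$.
\end{proof}

To prove Theorem~\ref{thm:ineq}, take $m$ from Lemma~\ref{lem:mix}. Let $\Rq_k$
be the indicator of $\{\RK=k\}$, so that $L(\Rq)=0$, and let
$\Rq'_k:=T^m\Rq_k$. Then
\begin{align*}
  H(\RK|\RG^n)-n\epsilon\overset{\text{(a)}}{\leq}L(\Rq')
  \overset{\text{(b)}}{\leq}m\sum_{i\in A}H(\RK|\RX_i).
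\end{align*}
Here (a) holds because $\Rq'_k\leq e^{n\epsilon}\Pr\{\RK=k|\RG^n\}$ for every
$k$ by Lemma~\ref{lem:mix}, and (b) is Lemma~\ref{lem:loss} applied to each of
the $ma$ conditional expectations in $T^m$. This is \eqref{eq:ineq}. \qed

\end{document}
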